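# SMOOTHED GLOBAL STABILITY OF PARAMETRIC ROBUST LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the solution of a robust linear program with spectrahedral uncertainty moves when the cost, the constraint data and the size of the uncertainty sets all vary along a line segment. In the worst case the distance travelled is exponential in the number $n$ of variables. We add independent Laplace noise of scale $\sigma\le1$ to the cost and the nominal right-hand sides only. For normalized data, on the event that solutions and multipliers stay bounded by $M\ge1$, the expected length of the solution path, jumps included, is $O(\gamma^{-1}n^{3/4}M^2/\sigma)$. The expected number of changes in the set of binding robust constraints is $O(\gamma^{-1}n^{7/4}(M/\sigma)^{3/2})$. Here $\gamma$ is a growth exponent of the uncertainty sets, and $1/\gamma$ is at most logarithmic in the ratio of the two sizes when both are positive. The bounds do not involve the number of constraints. Among such bounds both exponents of $\sigma$ are optimal, already for $n=3$. They follow from a theorem on a class of nonsmooth parametric convex programs with Lipschitz convex–concave data. When only the size varies and $\gamma=1$, we also bound the total variation of the derivative of the optimal value.

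**Key words.** Robust optimization, parametric programming, solution map, smoothed analysis, price of robustness.

**AMS subject classifications.** 90C31, 90C17, 90C25, 90C34

## 1. Introduction

The size of an uncertainty set is seldom known in advance, and estimates of the data are revised over time. A user of robust optimization therefore faces a family of problems rather than a single one [3, 7]. Stability theory describes such a family near one of its members [5, 6, 8]. It does not say how far the optimal decision travels over a whole range of parameters, or how often the constraints that determine it change. This paper bounds these two quantities.

We use the model of Chuong and Tinh [8]. For $j=1,\dots,q$, let $\mathcal A_j:\mathbb R^s\to\mathbb R^n$ and $\mathcal B_j:\mathbb R^s\to\mathbb R$ be affine, and let

$$U_j^\alpha:=\Big\{u\in\mathbb R^s\ \Big|\ A_j^0+\sum_{i=1}^s u^iA_j^i+\alpha I\succeq0\Big\},\qquad \alpha\ge0. \tag{1.1}$$

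The $A_j^i$ are fixed symmetric matrices, and the sets (1.1) are assumed nonempty and compact. A parameter $p=(c,\mathcal A,\mathcal B,\alpha)$ specifies the problem of minimizing $c^\top x$ subject to $\mathcal A_j(u)^\top x\le\mathcal B_j(u)$ for all $u\in U_j^\alpha$ and all $j$.

The results of [8] concern a reference parameter with $\alpha=0$. Under the Slater condition and with a nonempty bounded solution set, the solution map is upper semicontinuous there and the optimal value satisfies a one-sided Lipschitz estimate. The solution map is lower semicontinuous exactly when the solution is unique.

Fix two parameters $p$ and $\widetilde p$ with $\alpha\le\widetilde\alpha$, and write $(c^t,\mathcal A^t,\mathcal B^t,\alpha_t):=(1-t)p+t\widetilde p$. We consider

$$\min_{x\in\mathbb R^n}\Big\{(c^t+\xi)^\top x\ \Big|\ \max_{u\in U_j^{\alpha_t}}\big(\mathcal A_j^t(u)^\top x-\mathcal B_j^t(u)\big)\le\eta_j,\ j=1,\dots,q\Big\}. \tag{RP$_t$}$$

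The $n+q$ coordinates of $(\xi,\eta)$ are drawn once, independently, with density $e^{-|y|/\sigma}/(2\sigma)$, where $0<\sigma\le1$. The maps $\mathcal A_j^t$ and the uncertainty sets receive no noise. For $M\ge1$, let $\mathcal G_M$ be the event that, for every $t\in[0,1]$, the Lagrangian of (RP$_t$) has a saddle point $(x,\lambda)\in\mathbb R^n\times\mathbb R^q_+$ with $\|x\|\le M$ and $\|\lambda\|_1\le M$.

We shall see that, almost surely on $\mathcal G_M$, the solution $x(t)$ is unique for every rational $t\in(0,1]$. Let $\mathcal J(t)$ be the set of constraints binding at $x(t)$. The *length* and the *number of switches* of the path are

$$\mathrm{Len}:=\sup\sum_i\|x(t_i)-x(t_{i-1})\|,\qquad \mathrm{Sw}:=\sup\sum_i|\mathcal J(t_i)\,\triangle\,\mathcal J(t_{i-1})|, \tag{1.2}$$

with suprema over finite increasing sequences of rationals in $(0,1]$. Since the problem is semialgebraic, the path consists of finitely many smooth arcs, each with a constant binding set. The length accounts for these arcs and for the jumps between them.

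Put $D_j(u):=(\mathcal A_j(u),\mathcal B_j(u),\widetilde{\mathcal A}_j(u),\widetilde{\mathcal B}_j(u))$, and let $|\cdot|_*$ be the largest of the Euclidean norms of the four components. We normalize the data by

$$\|c\|\le1,\qquad\|\widetilde c\|\le1,\qquad |D_j(u)|_*\le1\quad\text{for all }j\text{ and }u\in U_j^{\widetilde\alpha}. \tag{1.3}$$

A number $\gamma\in(0,1]$ is a *growth exponent* if

$$\max_{u\in U_j^{\alpha_t}}\ \min_{u'\in U_j^{\alpha}}|D_j(u)-D_j(u')|_*\le6t^\gamma\quad\text{for all }j\text{ and }t\in[0,1]. \tag{1.4}$$

Such an exponent always exists, and $1/\gamma=1+\log(\widetilde\alpha/\alpha)$ is admissible when $\alpha>0$ (Remark 3.3). Under (1.3) and (1.4) we prove that

$$\mathbb E\big[1_{\mathcal G_M}\mathrm{Len}\big]\le C\,\frac{n^{3/4}M^2}{\gamma\,\sigma},\qquad \mathbb E\big[1_{\mathcal G_M}\mathrm{Sw}\big]\le C\,\frac{n^{7/4}M^{3/2}}{\gamma\,\sigma^{3/2}},$$

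where $C$ is an absolute constant. Neither $q$, nor $s$, nor the orders of the matrices in (1.1) appear. No bound that is uniform in $q$ has a smaller exponent of $1/\sigma$.

**Relationships to parametric programming and smoothed analysis.** Solution paths of parametric linear and quadratic programs can have exponentially many pieces [11, 16]. Optimizing the value of a linear program over a single parameter in its constraint matrix is NP-hard [4]. For semidefinite programs with a moving objective, the set of transition points is finite [12]. Chan and Mar [6] prove Lipschitz estimates, with respect to the uncertainty sets, for optimal values and approximate solution sets of robust problems.

Smoothed analysis is due to Spielman and Teng [17]. It gives polynomial bounds for the shadow vertex path [10, 17] and for the Lasso path [14]. The closest work to ours is that of Kelner and Spielman [13] and of Bach, Black, Huiberts and Kafer [2], who bound shadow vertex paths using random right-hand sides and a random objective, with the matrix left unchanged. These results concern a fixed polyhedral structure. In (RP$_t$) the feasible set can be curved and nonsmooth, its normals move, and one robust constraint can contain infinitely many linear ones that share a single noise variable.

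Our proof rests on an energy identity for smooth approximations of the problem. The identity controls the velocity of the solution after the primal and dual problems have been regularized. Two changes of variables, one in the right-hand side and one in the cost, show that this regularization loses only a constant factor in expectation. They are versions of Minty's parametrization of a monotone map [15], which Alberti and Ambrosio [1] used to study the variation of such maps. We also borrow the random sampling method of Clarkson and Shor [9], and the use of log-Lipschitz densities from [10].

Section 2 develops these tools for a general convex program. Section 3 proves the bounds on the solution map and their sharpness. Section 4 treats the optimal value function, and Section 5 concludes.

## 2. Preliminary and Auxiliary Results

We write $\|\cdot\|$ for the Euclidean and spectral norms and $y_+:=\max\{y,0\}$. The notation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$.

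Let $B\subset\mathbb R^n$ be the closed ball of radius $R>0$ about the origin. Denote points of $B\times B\times[0,1]$ by $w=(x,x',t')$. We consider functions $G_j(w,t)$, for $j=0,\dots,q$ and $t\in[0,1]$, with the following property.

**(H)** Each $G_j$ is convex in $w$, and $G_j-\Gamma t^2/2$ is concave in $t$. Moreover, $G_j$ is Lipschitz with constant $L$ in $x$, with constant $K$ in $x'$, and with constant $\Gamma$ in each of $t'$ and $t$.

Set $g_j(x,t):=G_j((x,tx,t),t)$, fix $\Lambda>0$, and consider

$$\min_{x\in B}\{c^\top x+\Lambda g_0(x,t)\mid g_j(x,t)\le b_j,\ j=1,\dots,q\}. \tag{CP$_t$}$$

This class contains all $C^2$ families that are convex in $x$. It also allows $g_j$ to be any finite convex function, such as a norm or a largest eigenvalue, of an affine expression in $x$ whose coefficients are affine in $t$.

The pair $(c,b)$ is random and satisfies the following condition.

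**(N)** It has a positive density $\omega$ with
$$|\log\omega(c,b)-\log\omega(\bar c,\bar b)|\le\frac{\|c-\bar c\|}{\sigma_c}+\frac{\|b-\bar b\|_1}{\sigma_b}.$$

Increasing $L$ if necessary, we assume throughout that

$$L\ge\max\{K,\sigma_c/\Lambda\}. \tag{2.1}$$

Our estimates are expressed through the constant

$$\kappa:=\Lambda(\Gamma+KR)+\frac{n\Lambda\Gamma^2}{\sigma_b}+\frac{\Lambda^2K^2R}{\sigma_c}. \tag{2.2}$$

Let $\mathcal G$ be the set of $(c,b)$ such that, for every $t$, the Lagrangian of (CP$_t$) has a saddle point in $B\times\mathbb R^q_+$ with $\|\lambda\|_1\le\Lambda$. This set is closed, by compactness.

**The elastic problem.** Let $\ell/\Lambda-1$ be a standard exponential variable independent of $(c,b)$, and let $\widehat\omega$ be the density of $(c,\ell,b)$. With $z=(x,r)$, consider

$$\min_{x\in B,\ r\ge0}\{c^\top x+\ell r+\Lambda g_0(x,t)\mid y_j:=g_j(x,t)-r-b_j\le0,\ j=1,\dots,q\}. \tag{EP$_t$}$$

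This problem always has a solution. On $\mathcal G$, its objective at a feasible point exceeds the value of (CP$_t$) by at least $(\ell-\Lambda)r$. Its solutions are then exactly the pairs $(x,0)$ with $x$ optimal for (CP$_t$).

The value of (EP$_t$) is a finite concave function of $(c,\ell)$ for $\ell>0$, and every solution is a supergradient. Concave functions are differentiable almost everywhere. Hence, almost surely, the solution is unique for all rational $t$. The same holds when any one constraint is deleted.

**Smooth models.** For $0<\epsilon<1$, compose each $G_j$ with the contraction of its domain by the factor $1-\epsilon$ about the center, and convolve with a smooth probability density of small support. The resulting functions are smooth, satisfy (H), and converge uniformly to $G_j$ as $\epsilon\downarrow0$. Within a model, $G_j$, $g_j$ and $y_j$ always refer to these smoothed functions.

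A *model* is given by a number $\nu\ge0$ and by nonnegative, nondecreasing, convex $C^2$ functions $\psi_1,\dots,\psi_q$ on $\mathbb R$. It is the problem of minimizing $c^\top x+\ell r+\Phi$ over $\mathcal D:=\operatorname{int}B\times(0,\infty)$, where

$$\Phi(z,b,t):=\Lambda g_0(x,t)-\epsilon\log\big(r(R^2-\|x\|^2)\big)+\frac\nu2\|x\|^2+\sum_{j=1}^q\psi_j(y_j).$$

The objective has compact sublevel sets and a positive definite Hessian. Its minimizer $z$ is therefore unique and is a $C^1$ function of $(c,\ell,b,t)$. At the minimizer, put

$$\lambda_j:=\psi_j'(y_j),\qquad\Delta:=\operatorname{diag}(\psi_j''(y_j)).$$

Stationarity in $r$ gives

$$\|\lambda\|_1=\ell-\epsilon/r<\ell. \tag{2.3}$$

The *basic model* has $\nu=0$ and $\psi_j(y)=y_+^3/\epsilon$. Limits in $\epsilon$ are taken along a fixed sequence.

**Lemma 2.1.** *Fix $(c,\ell,b)$ and let $\epsilon\downarrow0$ in the basic model.*

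(i) *For each $t$, the optimal value converges to that of (EP$_t$). If (EP$_t$) has a unique solution, then $z(t)$ converges to it.*

(ii) *Unless $b$ lies in a certain null set, for all small $\epsilon$ and all $t$ at most $n+2$ of the numbers $y_j(t)$ are positive.*

*Proof.* By (2.3), $y_j\le\sqrt{\epsilon\ell}$. If all $y_j\le0$, then $r=\epsilon/\ell$. Otherwise $r<g_j(x,t)-b_j$ for some $j$. Thus $r$ is bounded uniformly in $t$ and $\epsilon$.

It follows that cluster points of $z(t)$ are feasible for (EP$_t$), and that the logarithmic term has a nonnegative lower limit. At a point of $\mathcal D$ satisfying all constraints strictly, the model objective converges to the objective of (EP$_t$). Such points are dense in the feasible set, and (i) follows.

If the conclusion of (ii) fails, a limit point $(x,r,t)$ satisfies $b_j=g_j(x,t)-r$ for $n+3$ indices. The corresponding subvector of $b$ lies in a Lipschitz image of a subset of $\mathbb R^{n+2}$, which is null in $\mathbb R^{n+3}$. □

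For any model, put $\zeta:=(w,r)$ and

$$F(\zeta,t):=\Lambda G_0(w,t)-\epsilon\log\big(r(R^2-\|x\|^2)\big)+\frac\nu2\|x\|^2+\sum_{j=1}^q\lambda_j\big(G_j(w,t)-r-b_j\big).$$

Subscripts on $F$ denote partial derivatives with $\lambda$ frozen and with $x,x',t',r,t$ treated as independent. They are evaluated at the solution, where $w=(x,tx,t)$. In the same sense, let $\tau_j:=\partial_tG_j(w,t)$ for $j\ge1$, so that $|\tau_j|\le\Gamma$. Dots denote total derivatives along the solution path. In particular,

$$\dot\zeta=(\dot x,\ t\dot x+x,\ 1,\ \dot r),\qquad\dot\lambda=\Delta\dot y.$$

The *energy* of the model is

$$\mathcal E:=\dot\zeta^\top F_{\zeta\zeta}\,\dot\zeta+\dot y^\top\Delta\dot y.$$

Convexity and the Cauchy–Schwarz inequality give

$$\nu\|\dot x\|^2\le\mathcal E,\qquad\|\dot\lambda\|^2\le\|\Delta\|\,\mathcal E,\qquad\|\dot\lambda\|_1^2\le(\operatorname{tr}\Delta)\,\mathcal E. \tag{2.4}$$

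The next lemma expresses the energy as a total derivative plus terms that are at most linear in the velocities.

**Lemma 2.2.** *In every model, with $\pi:=F_{x'}^\top x+F_{t'}-F_t$,*

$$\mathcal E=\dot\pi+F_{tt}-2F_{x'}^\top\dot x+2\tau^\top\dot\lambda. \tag{2.5}$$

*Proof.* Since $\nabla_wG_j^\top\dot w-\dot r=\dot y_j-\tau_j$, the chain rule gives

$$\dot\zeta^\top\frac{d}{dt}F_\zeta=\mathcal E+F_{\zeta t}^\top\dot\zeta-\tau^\top\dot\lambda,\qquad \frac{d}{dt}F_t=F_{tt}+F_{\zeta t}^\top\dot\zeta+\tau^\top\dot\lambda .$$

The stationarity conditions are $c+F_x+tF_{x'}=0$ and $\ell+F_r=0$. Differentiating them, we obtain

$$\dot\zeta^\top\frac{d}{dt}F_\zeta=-F_{x'}^\top\dot x+x^\top\frac{d}{dt}F_{x'}+\frac{d}{dt}F_{t'}=\frac{d}{dt}\big(F_{x'}^\top x+F_{t'}\big)-2F_{x'}^\top\dot x .$$

Eliminating $F_{\zeta t}^\top\dot\zeta$ from these three identities yields (2.5). □

We now use the randomness of the right-hand side.

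**Lemma 2.3.** *Consider a model, and assume that $\nu\ge\sigma_c/R$ or $K=0$. Then*

$$\mathbb E\int_0^1\big(\mathcal E+\Gamma\|\dot\lambda\|_1\big)\,dt\lesssim\kappa .$$

*Proof.* We condition on $(c,\ell)$ and write $\omega$ for the conditional density of $b$. Let $\kappa_\ell$ be (2.2) with $\ell$ in place of $\Lambda$. Since $\mathbb E\kappa_\ell\le5\kappa$, it suffices to bound the conditional expectation by a multiple of $\kappa_\ell$.

*Step 1: a deterministic estimate.* By (H), (2.3) and $\Lambda\le\ell$,

$$\|F_{x'}\|\le2\ell K,\qquad|\pi|\le2\ell(KR+2\Gamma),\qquad F_{tt}\le2\ell\Gamma .$$

Under either hypothesis, (2.4) gives $2|F_{x'}^\top\dot x|\le\mathcal E/2+8\ell^2K^2R/\sigma_c$. Integrating (2.5), we get

$$\int_0^1\mathcal E\,dt\le20\kappa_\ell+4\Gamma\int_0^1\|\dot\lambda\|_1\,dt. \tag{2.6}$$

By (2.4) we also have $4\Gamma\|\dot\lambda\|_1\le\mathcal E/2+8\Gamma^2\operatorname{tr}\Delta$. Hence

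$$\int_0^1\mathcal E\,dt\le40\kappa_\ell+16\Gamma^2\int_0^1\operatorname{tr}\Delta\,dt. \tag{2.7}$$

*Step 2: the trace of $\Delta$.* Let $Y:=\partial y/\partial z$, a $q\times(n+1)$ matrix, and let $H:=\nabla_z^2\Phi$. Then $H\succ Y^\top\Delta Y$. Differentiating the stationarity conditions in $b$ gives

$$Q:=-\frac{\partial\lambda}{\partial b}=\Delta-\Delta YH^{-1}Y^\top\Delta .$$

Thus $0\preceq Q\preceq\Delta$, and $\Delta-Q$ has rank at most $n+1$. Integration by parts and (N) give

$$\mathbb E\operatorname{tr}Q=\sum_j\int\lambda_j\,\partial_j\omega\,db\le\ell/\sigma_b .$$

The boundary terms vanish because $\lambda$ is bounded and an integrable log-Lipschitz function tends to zero at infinity. Consequently,

$$\mathbb E\operatorname{tr}\Delta\le\ell/\sigma_b+(n+1)\,\mathbb E\|\Delta\|. \tag{2.8}$$

*Step 3: a regularized model.* Let $\rho:=\sigma_b/\ell$, and replace $\psi_j$ by its Moreau envelope

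$$\widetilde\psi_j(a):=\min_y\{\psi_j(y)+(a-y)^2/(2\rho)\}.$$

Then $\widetilde\psi_j'(y+\rho\psi_j'(y))=\psi_j'(y)$, so $\widetilde\psi_j$ is $C^2$ and $0\le\widetilde\psi_j''\le1/\rho$. This defines a model with the same $\nu$, whose quantities we mark with tildes. Applying (2.8) and (2.7) to it, we find

$$\mathbb E\operatorname{tr}\widetilde\Delta\le(n+2)\ell/\sigma_b,\qquad\mathbb E\int_0^1\widetilde{\mathcal E}\,dt\lesssim\kappa_\ell. \tag{2.9}$$

*Step 4: comparison.* Fix $t$ and put $T(b):=b-\rho\lambda(b,t)$. The Jacobian matrix $I+\rho Q$ of $T$ is symmetric with eigenvalues at least one. Therefore $T$ is injective, and

$$\delta:=\det(I+\rho Q)\ge\|I+\rho Q\|\ge1 .$$

The point $z(b,t)$ satisfies the stationarity conditions of the regularized model at $T(b)$, with the same multipliers. Hence

$$\lambda(b,t)=\widetilde\lambda\big(b-\rho\lambda(b,t),t\big).$$

Differentiate in $b$ and in $t$, evaluating quantities with tildes at $T(b)$. This gives

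$$Q=\widetilde Q(I+\rho Q),\qquad\dot\lambda=\dot{\widetilde\lambda}+\rho\widetilde Q\dot\lambda .$$

The first identity says that $(I-\rho\widetilde Q)^{-1}=I+\rho Q$. Thus $\dot\lambda=(I+\rho Q)\dot{\widetilde\lambda}$, and (2.4) yields $\|\dot\lambda\|\le\delta(\widetilde{\mathcal E}/\rho)^{1/2}$.

For every sign vector $a\in\{\pm1\}^q$ we have $a^\top\widetilde Qa\le\operatorname{tr}\widetilde\Delta$. Together with $\widetilde Q\preceq I/\rho$, this implies $\|\widetilde Q\dot\lambda\|_1\le(\operatorname{tr}\widetilde\Delta/\rho)^{1/2}\|\dot\lambda\|$. Therefore

$$\|\dot\lambda\|_1\le\|\dot{\widetilde\lambda}\|_1+\rho\|\widetilde Q\dot\lambda\|_1\le2\delta\,\big((\operatorname{tr}\widetilde\Delta)\,\widetilde{\mathcal E}\big)^{1/2}.$$

Since $\|T(b)-b\|_1\le\sigma_b$, we have $\omega(b)\le e\,\omega(T(b))$. The change of variables $b\mapsto T(b)$ absorbs the factor $\delta$ and gives

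$$\mathbb E\|\dot\lambda\|_1\le2e\,\mathbb E\big((\operatorname{tr}\widetilde\Delta)\,\widetilde{\mathcal E}\big)^{1/2},$$

where the right side is now evaluated at $b$. By (2.9) and Cauchy–Schwarz,

$$\Gamma\,\mathbb E\int_0^1\|\dot\lambda\|_1\,dt\lesssim\big(n\ell\Gamma^2/\sigma_b\big)^{1/2}\kappa_\ell^{1/2}\le\kappa_\ell .$$

The bound on the energy follows from (2.6). □

To use the randomness of the cost, we need an inequality for determinants. It involves two regularized systems because the regularizer will depend on $t$.

**Lemma 2.4.** *Let $H_0\succ0$, and let $N$ be a nonnegative polynomial of degree at most two with quadratic part $d^\top Pd$, where $P$ is symmetric. Given vectors $a,a'$, put $H_k:=H_0+kP$ and $d_k:=H_k^{-1}(a+ka')$ for $k=0,1,2$. Then*

$$\sqrt{N(d_0)}\,\det H_0\le2\sqrt{N(d_1)}\,\det H_1+\sqrt{N(d_2)}\,\det H_2 .$$

*Proof.* We have $P\succeq0$ and $N(d)=\|P^{1/2}(d-d_*)\|^2+N(d_*)$, where $d_*$ minimizes $N$. For every vector $f$,

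$$P^{1/2}H_0^{-1}f=\big(I+kP^{1/2}H_0^{-1}P^{1/2}\big)P^{1/2}H_k^{-1}f .$$

The matrix in parentheses is symmetric with eigenvalues at least one. Its norm is therefore at most its determinant, which is $\det H_k/\det H_0$.

The vectors $f_k:=H_k(d_k-d_*)$ are affine in $k$, so $f_0=2f_1-f_2$. Applying the last observation to $f_1$ and $f_2$ gives

$$\|P^{1/2}(d_0-d_*)\|\det H_0\le2\|P^{1/2}(d_1-d_*)\|\det H_1+\|P^{1/2}(d_2-d_*)\|\det H_2 .$$

The same inequality holds with all three norms replaced by $\sqrt{N(d_*)}$. The triangle inequality in $\mathbb R^2$ combines the two. □

**Lemma 2.5.** *Let $\theta_1,\dots,\theta_q$ be nonnegative, nondecreasing, convex $C^2$ functions. In any model, let $W$ be the event that $\sum_j\theta_j'(y_j)\le\sigma_c/L$ at time $t$. Then*

$$\mathbb E\int_0^1 1_W\Big(\frac{\sigma_c}{R}\|\dot x\|^2+\sum_j\theta_j''(y_j)\,\dot y_j^2\Big)^{1/2}dt\lesssim\sqrt\kappa .$$

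*Proof.* Put $\Theta:=\frac{\sigma_c}{2R}\|x\|^2+\sum_j\theta_j(y_j)$ and $\Phi_k:=\Phi+k\Theta$ for $k=0,1,2$. Each $\Phi_k$ defines a model, with energy $\mathcal E_k$. Lemma 2.3 applies for $k=1,2$.

Fix $(b,t)$. The map $z\mapsto(c_k,\ell_k):=-\nabla_z\Phi_k(z)$ is a diffeomorphism of $\mathcal D$ onto an open set containing $\{\ell>0\}$. Its inverse is the solution map of the $k$th model. Taking $z$ as the variable of integration thus turns the density of the data into

$$\widehat\omega(c_k,\ell_k,b)\det H_k,\qquad H_k:=\nabla_z^2\Phi_k .$$

At the point $z$, the velocity of the $k$th model is $d_k=-H_k^{-1}\partial_t\nabla_z\Phi_k$.

For an arbitrary vector $d=(\dot x,\dot r)$, define $\dot w:=(\dot x,t\dot x+x,1)$ and $\dot y_j:=\nabla_wG_j^\top\dot w-\dot r+\tau_j$. Let

$$N(d):=\frac{\sigma_c}R\|\dot x\|^2+\sum_j\theta_j'(y_j)\,\dot w^\top\nabla_w^2G_j\,\dot w+\sum_j\theta_j''(y_j)\,\dot y_j^2 .$$

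This polynomial is nonnegative, and its quadratic part is $d^\top\nabla_z^2\Theta\,d$. Moreover $N(d_k)\le\mathcal E_k$ for $k=1,2$. By Lemma 2.4,

$$\sqrt{N(d_0)}\det H_0\le2\sqrt{\mathcal E_1}\det H_1+\sqrt{\mathcal E_2}\det H_2. \tag{2.10}$$

By (2.1), $\|\nabla_xg_j\|\le2L$. On $W$ we therefore have, for $k=1,2$,

$$\|c_k-c_0\|\le6\sigma_c,\qquad0\le\ell_k-\ell_0\le2\sigma_c/L\le2\Lambda .$$

Hence $\widehat\omega(c_0,\ell_0,b)\le e^8\,\widehat\omega(c_k,\ell_k,b)$ on $W$. Multiplying (2.10) by $1_W\,\widehat\omega(c_0,\ell_0,b)$ and integrating over $(z,b,t)$ gives

$$\mathbb E\int_0^1 1_W\sqrt{N(d_0)}\,dt\le e^8\,\mathbb E\int_0^1\big(2\sqrt{\mathcal E_1}+\sqrt{\mathcal E_2}\big)dt\lesssim\sqrt\kappa . \qquad\square$$

## 3. Length and switching of the solution map

We first treat the general convex program. For (CP$_t$) and (EP$_t$), the quantities (1.2) are defined using the rationals in $[0,1]$.

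**Theorem 3.1. (Smoothed bounds for convex programs)** *Assume (H), (N) and (2.1), and let $\kappa$ be given by (2.2). Then the solution path of (CP$_t$) satisfies*

$$\mathbb E\big[1_{\mathcal G}\,\mathrm{Len}\big]\lesssim\sqrt{\frac{R\kappa}{\sigma_c}},\qquad\mathbb E\big[1_{\mathcal G}\,\mathrm{Sw}\big]\lesssim n\sqrt{\frac{L\kappa}{\sigma_b\sigma_c}} .$$

*Proof.* On $\mathcal G$, the problems (CP$_t$) and (EP$_t$) have the same optimal $x$ and the same binding constraints. It suffices to prove the bounds for (EP$_t$), without the indicator.

Lemma 2.5 with all $\theta_j=0$ gives $\mathbb E\int_0^1\|\dot x\|\,dt\lesssim(R\kappa/\sigma_c)^{1/2}$ in the basic model, uniformly in $\epsilon$. Lemma 2.1(i) and Fatou's lemma give the first bound. We prove the second in three steps.

*Step 1: from switches to slacks.* Fix $j$. For rational $t$, let $b_j^*(t)$ be the value of $g_j(x,t)-r$ at the solution of (EP$_t$) with constraint $j$ deleted. This number does not depend on $b_j$.

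If $b_j\ge b_j^*(t)$, that solution also solves the full problem. If $b_j<b_j^*(t)$, convexity and uniqueness force constraint $j$ to bind in the full problem. In both cases

$$-y_j(t)=(b_j-b_j^*(t))_+ .$$

Let $\chi(y):=\min\{\sigma_b,(-y)_+\}$. Take rational $t_0,t_1$, and let $b_-\le b_+$ be the two numbers $b_j^*(t_0)$ and $b_j^*(t_1)$. Then $j\in\mathcal J(t_0)\triangle\mathcal J(t_1)$ exactly when $b_-<b_j\le b_+$, while

$$|\chi(y_j(t_1))-\chi(y_j(t_0))|=\int_0^{\sigma_b}1\{b_-<b_j-a\le b_+\}\,da .$$

Shifting $b_j$ and using (N), we get

$$\mathbb P\big(j\in\mathcal J(t_0)\triangle\mathcal J(t_1)\big)\le\frac e{\sigma_b}\,\mathbb E\,|\chi(y_j(t_1))-\chi(y_j(t_0))| .$$

Sum over $j$ and over a rational partition, and apply Lemma 2.1 and Fatou's lemma. Refining the partition and using monotone convergence, we obtain

$$\mathbb E\,\mathrm{Sw}\le\frac e{\sigma_b}\liminf_{\epsilon\downarrow0}X_\epsilon,\qquad X_\epsilon:=\mathbb E\int_0^1 1\{|\mathcal P|\le n+2\}\sum_j1\{-\sigma_b<y_j<0\}\,|\dot y_j|\,dt. \tag{3.1}$$

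Here $y$ belongs to the basic model and $\mathcal P:=\{k\mid y_k>0\}$.

*Step 2: random deletion.* Form $\mathcal R\subset\{1,\dots,q\}$ by including each index independently with probability $1/(n+3)$. The *reduced model* is the basic model with $\psi_k$ replaced by zero for $k\in\mathcal R$.

Fix the data and $t$. If $\mathcal R\cap\mathcal P=\emptyset$, the deleted penalties have vanishing first and second derivatives at the solution. The two models then have the same $z$, $y$ and $\dot y$ at time $t$. If $|\mathcal P|\le n+2$ and $j\notin\mathcal P$, the probability that $j\in\mathcal R$ and $\mathcal R\cap\mathcal P=\emptyset$ is at least $1/(e(n+3))$. Therefore

$$X_\epsilon\le e(n+3)\,\mathbb E\int_0^1\sum_{j\in\mathcal R}1\{-\sigma_b<y_j<0,\ \ y_k\le0\text{ for }k\in\mathcal R\setminus\{j\}\}\,|\dot y_j|\,dt,$$

where $y$ now belongs to the reduced model and the expectation includes $\mathcal R$.

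The solution of the reduced model does not depend on $b_j$ for $j\in\mathcal R$. In the $j$th term we may thus decrease $b_j$ by $2\sigma_b$, at the cost of a factor $e^2$. This gives

$$X_\epsilon\le e^3(n+3)\,\mathbb E\int_0^1\sum_{j\in\mathcal R}1_{W_j}|\dot y_j|\,dt, \tag{3.2}$$

with the pairwise disjoint events

$$W_j:=\{\sigma_b<y_j<2\sigma_b,\ \ y_k\le0\text{ for }k\in\mathcal R\setminus\{j\}\}.$$

*Step 3: the velocity bound.* Fix $\mathcal R$. Put $\theta_j(y):=\sigma_c\,y_+^3/(12L\sigma_b^2)$ for $j\in\mathcal R$, and $\theta_j:=0$ otherwise. On $W_j$ we have

$$\sum_k\theta_k'(y_k)\le\frac{\sigma_c}{L},\qquad\theta_j''(y_j)\ge\frac{\sigma_c}{2L\sigma_b}.$$

Lemma 2.5 for the reduced model bounds the expectation in (3.2) by an absolute multiple of $(L\sigma_b\kappa/\sigma_c)^{1/2}$. Substituting in (3.1) completes the proof. □

We return to robust linear programs. The property of (1.1) that matters is the convexity of the set $\{(u,\alpha)\mid u\in U_j^\alpha\}$.

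**Theorem 3.2. (Smoothed global stability of the solution map)** *Assume (1.3) and (1.4), and let $0<\sigma\le1\le M$. Then the solution path of (RP$_t$) satisfies*

$$\mathbb E\big[1_{\mathcal G_M}\mathrm{Len}\big]\lesssim\frac{n^{3/4}M^2}{\gamma\,\sigma},\qquad\mathbb E\big[1_{\mathcal G_M}\mathrm{Sw}\big]\lesssim\frac{n^{7/4}M^{3/2}}{\gamma\,\sigma^{3/2}} .$$

*Proof.* Condition (N) holds with $\sigma_b=\sigma$ and $\sigma_c=\sigma/\sqrt n$. Take $R=2M$ and $\Lambda=M$. On $\mathcal G_M$ there is a solution in the interior of $B$, so uniqueness within $B$ implies uniqueness in $\mathbb R^n$.

Let $h=2^{-k}$ with $k\ge1$, and parametrize $[h,2h]$ by $h+ht$, $t\in[0,1]$. On this interval the problem restricted to $B$ has the form (CP$_t$), with cost $c^h+\xi$ and right-hand side $\eta$. The functions are $G_0:=h(\widetilde c-c)^\top x'/M$ and

$$G_j(w,t):=\max_{u\in U_j^{\alpha_{h+ht}}}\Big[\mathcal A_j^h(u)^\top x+h\big(\widetilde{\mathcal A}_j(u)-\mathcal A_j(u)\big)^\top x'-\mathcal B_j^{h+ht'}(u)\Big].$$

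The event $\mathcal G_M$ is contained in the corresponding event $\mathcal G$. Each $G_j$ is convex in $w$, with Lipschitz constant $L=1$ in $x$ and $2h$ in each of $x'$ and $t'$. Thus (2.1) holds with $K=2h$.

Fix $w$, and let $\varphi(a)$ be the maximum of the same bracket over $U_j^{\alpha_a}$, for $a\in[0,1]$. The bracket is affine in $u$, so $\varphi$ is concave and nondecreasing. By (1.4),

$$\varphi(h)-\varphi(0)\le6h^\gamma(2R+1)\le30Mh^\gamma .$$

By concavity, the slope of $\varphi$ on $[h,2h]$ is at most $30Mh^{\gamma-1}$. Hence (H) holds with $\Gamma=30Mh^\gamma$, and $\kappa\lesssim nM^3h^\gamma/\sigma$.

Theorem 3.1 bounds the two expectations on $[h,2h]$ by absolute multiples of

$$n^{3/4}M^2\sigma^{-1}h^{\gamma/2}\qquad\text{and}\qquad n^{7/4}(M/\sigma)^{3/2}h^{\gamma/2}.$$

It remains to sum over $k$, using $\sum_{k\ge1}2^{-k\gamma/2}\le3/\gamma$. □

**Remark 3.3.** The left side of (1.4) is semialgebraic in $t$, is at most $2$, and tends to zero as $t\downarrow0$. It is therefore bounded by $2\min\{1,at^{\gamma_0}\}$ for some $a,\gamma_0>0$. Since $\min\{1,y\}\le y^\vartheta$ for $0<\vartheta\le1$, a growth exponent always exists. It can be small when $\alpha=0$ and the matrix inequalities are degenerate; see [18].

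If $\alpha>0$, choose $u_0\in U_j^0$. For $u\in U_j^{\alpha_t}$, the point $u':=u_0+(\alpha/\alpha_t)(u-u_0)$ lies in $U_j^\alpha$, and

$$|D_j(u)-D_j(u')|_*\le2\min\{1,t\widetilde\alpha/\alpha\}.$$

So $1/\gamma=1+\log(\widetilde\alpha/\alpha)$ is admissible, whatever the matrices are. One may take $\gamma=1$ if $\alpha=\widetilde\alpha$, and also for the dilated sets $U_j^\alpha=(\bar\alpha+\alpha)V$, with $\bar\alpha>0$ and $0\in V$, considered in [8].

**Remark 3.4.** (i) A uniform Slater condition makes $\mathcal G_M$ likely. Suppose that, for every $t$, the noiseless problem has a point satisfying all constraints with margin $\delta\in(0,1]$. Suppose also that its feasible set, with the constraints relaxed by $\delta/2$, lies in the ball of radius $R_0\ge1$. If $\|\xi\|\le1$ and $\|\eta\|_\infty\le\delta/2$, evaluating the Lagrangian at the Slater point gives $\|\lambda\|_1\le8R_0/\delta$. Thus, for $M=8R_0/\delta$,

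$$\mathbb P(\mathcal G_M)\ge1-ne^{-1/(\sigma\sqrt n)}-qe^{-\delta/(2\sigma)} .$$

(ii) Gaussian noise of standard deviation $\sigma$ can be handled by truncation, as in [10]. For $0<\beta<1$, put $a:=\sqrt{2\log(2(n+q)/\beta)}$. The cube $\|(\xi,\eta)\|_\infty\le a\sigma$ has probability at least $1-\beta$. Continue the logarithm of each marginal density along its tangent outside $[-a\sigma,a\sigma]$. Each resulting factor has mass at most $1+1/(n+q)$. On the cube, the Gaussian density is therefore at most $e$ times a density satisfying (N) with $\sigma_b=\sigma/a$ and $\sigma_c=\sigma/(a\sqrt n)$. Theorem 3.2 then holds with $\sigma/a$ in place of $\sigma$ and with $\mathcal G_M$ intersected with the cube.

The next theorem shows that the exponents of $\sigma$ are attained when only the size of the uncertainty sets varies.

**Theorem 3.5. (Sharpness of the exponents)** *For every sufficiently small $\sigma>0$ there is an instance with $n=3$, $s=1$ and $q\lesssim1/\sigma$, in which only $\alpha$ varies, such that (1.3) and (1.4) hold with $\gamma=1$ and*

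$$\mathbb E\big[1_{\mathcal G_3}\mathrm{Len}\big]\gtrsim\sigma^{-1},\qquad\mathbb E\big[1_{\mathcal G_3}\mathrm{Sw}\big]\gtrsim\sigma^{-3/2}.$$

*Proof.* Let $m$ be the largest multiple of $4$ with $m^2\le1/(120\sigma)$. Put $h:=m^{-2}$ and $\alpha_t:=t$. For $k=0,\dots,m^2$, the inequality

$$\operatorname{diag}\big(2+u,\ kh-u,\ -(kh+u)/3\big)+tI\succeq0$$

defines the interval $U_k^t=[-2-t,\ 2t-|t-kh|]$. Take the nominal cost $(0,\tfrac12,\tfrac h8)$ and the constraints

$$\begin{aligned}
u+(-1)^khx_1-x_2&\le\beta_k&&\text{for all }u\in U_k^t,\quad k=0,\dots,m^2,\\
2(i/m)x_1-(i/m)^2-x_3&\le\beta_i'&&\text{for integers }|i|\le m/4,\\
\pm x_1-1&\le\beta_\pm .
\end{aligned}$$

The last two groups do not involve $u$. Divide every constraint by $3$, so that each $\beta$ is three times a coordinate of $\eta$. Then (1.3) and (1.4) hold with $\gamma=1$.

Let $\mathcal H$ be the event that $\|\xi\|_\infty\le h/16$ and every $\beta$ has absolute value at most $1/10$. On $\mathcal H$, the perturbed cost $(c_1,c_2,c_3)$ has $c_2,c_3>0$. Eliminating $x_2$ and $x_3$ leaves the objective

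$$c_1x_1+c_2\max\{P_0(t)+hx_1,\ P_1(t)-hx_1\}+c_3f(x_1),$$

where

$$P_a(t):=\max_{k\equiv a\ (\mathrm{mod}\,2)}\big(2t-|t-kh|-\beta_k\big),\qquad f(x_1):=\max_i\big(2(i/m)x_1-(i/m)^2-\beta_i'\big).$$

The function $f$ is $\tfrac12$-Lipschitz, and

$$|c_1|+c_3/2\le5h/32<7h/16\le c_2h. \tag{3.3}$$

Hence the solution is unique, and $x_1(t)$ is the projection of $(P_1(t)-P_0(t))/(2h)$ onto $[-1-\beta_-,1+\beta_+]$. In particular it is continuous in $t$.

The solution satisfies $|x_1|\le1.1$, $|x_2|\le2.2$ and $|x_3|\le0.65$. Before the division by $3$, the multipliers of the three groups sum to $c_2$, to $c_3$ and to at most $h$, respectively. Their total is at most $1$, so $\mathcal H\subset\mathcal G_3$.

Let $\mathcal H_k$ be the event that $|\beta_l|\le(1+|l-k|)h/10$ for all $l=0,\dots,m^2$. Define $\mathcal H_i'$ in the same way from the $\beta_l'$. Since $h\ge120\sigma$, each of these events fails with probability at most $2\sum_{d\ge1}e^{-4d}<1/25$. For small $\sigma$, the event $\mathcal H$ also fails with probability less than $1/25$.

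On $\mathcal H_k$, at $t=kh$, the $k$th term in the definition of $P_0$ and $P_1$ exceeds every other term by at least $0.7h$. Thus, on $\mathcal H\cap\mathcal H_k$, we have $x_1(kh)\le-0.35$ for even $k$ and $x_1(kh)\ge0.35$ for odd $k$. On $\mathcal H\cap\mathcal H_k\cap\mathcal H_{k+1}$, the coordinate $x_1$ therefore crosses $[-0.35,0.35]$ as $t$ runs through $[kh,(k+1)h]$. Summing over $k$ gives $\mathbb E[1_{\mathcal G_3}\mathrm{Len}]\ge m^2/2$.

On $\mathcal H_i'$, the index $i$ is the only maximizer in the definition of $f$ near $x_1=i/m$. If $\mathcal H_i'$ and $\mathcal H_{i+1}'$ hold as well, then during this crossing the $i$th constraint of the second group is binding on one open interval and slack on another. The five events hold together with probability at least $4/5$. There are $m^3/2$ pairs $(k,i)$, so $\mathbb E[1_{\mathcal G_3}\mathrm{Sw}]\ge2m^3/5$. □

The following example is in the spirit of the classical exponential constructions [11, 16].

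**Example 3.6. (The need for noise)** For $n\ge2$, minimize $\sum_{k=1}^n5^{-k}x_k$ subject to

$$u\le x_1\ \text{ for all }u\in[-2-\alpha,\,2\alpha-1],\qquad\pm2x_k-1\le x_{k+1}\quad(k<n),$$

with $\alpha\in[0,1]$. The uncertainty interval has the form (1.1). Consider the point $x_1=2\alpha-1$, $x_{k+1}=2|x_k|-1$, which lies in $[-1,1]^n$.

Choose signs $a_k$ with $a_kx_k=|x_k|$. The corresponding $n$ binding constraints form a nonsingular triangular system. Their multipliers are $\lambda_n=5^{-n}$ and $\lambda_k=5^{-k}+2a_k\lambda_{k+1}$. By induction, $\frac13\le5^k\lambda_k\le\frac53$, so the point is the unique solution.

After the constraints are divided by $3$, conditions (1.3) and (1.4) hold with $\gamma=1$, and solutions and multipliers are bounded by $\sqrt n$. Nevertheless $x_k$ crosses $[-1,1]$ exactly $2^{k-1}$ times. Hence $\mathrm{Len}\ge2^n$ and $\mathrm{Sw}\ge2^{n-1}$.

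The next example shows that nested uncertainty sets and Lipschitz constraints are not enough for Theorem 3.1.

**Example 3.7. (The need for concavity)** Let $n=2$, $q=1$, $R=4$, $\Lambda=2$, $g_0=0$, and for an integer $m\ge2$ let

$$g_1(x,t):=\tfrac12x_1^2+t+\frac{\sin(mx_1+m^2t)}{2m^2}-x_2 .$$

This function is convex in $x$ and increasing in $t$, with Lipschitz constants on $B\times[0,1]$ independent of $m$. It is a robust linear constraint on $B$ with nested compact convex uncertainty sets. Indeed, at time $t$ one can take the convex hull of the tangent planes to $g_1(\cdot,a)$ at points of $B$, for $a\le t$.

A neighborhood of $(c,b)=((0,1),0)$, independent of $m$, is contained in $\mathcal G$. There the solution satisfies

$$x_1=-\frac{c_1}{c_2}-\frac{\cos\phi}{2m},\qquad\phi+\tfrac12\cos\phi=m^2t-m\,\frac{c_1}{c_2}.$$

The phase $\phi$ increases by at least $m^2-1$, so $\mathrm{Len}\ge\lfloor(m^2-1)/\pi\rfloor/m$. For any fixed density satisfying (N), it follows that $\mathbb E[1_{\mathcal G}\mathrm{Len}]\to\infty$ as $m\to\infty$.

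## 4. Variation of the derivative of the optimal value function

Let $v(t)$ be the optimal value. When only $\alpha$ varies, $v'$ is the marginal price of robustness, and it need not be monotone. Define $\mathrm{Var}(v')$ as the supremum, over rational partitions of $[0,1]$, of the sum of the absolute differences between consecutive difference quotients of $v$. For continuous piecewise smooth $v$, this is the total variation of $v'$, jumps included.

**Theorem 4.1. (Variation of the marginal price of robustness)**

(i) *In the setting of Theorem 3.1, suppose that the $G_j$ do not depend on $(x',t')$. Then $\mathbb E[1_{\mathcal G}\mathrm{Var}(v')]\lesssim\Lambda\Gamma+n\Lambda\Gamma^2/\sigma_b$.*

(ii) *In the setting of Theorem 3.2, suppose that only $\alpha$ varies and that $\gamma=1$. Then $\mathbb E[1_{\mathcal G_M}\mathrm{Var}(v')]\lesssim nM^3/\sigma$.*

(iii) *The instances of Theorem 3.5 satisfy $\mathbb E[1_{\mathcal G_3}\mathrm{Var}(v')]\gtrsim1/\sigma$.*

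*Proof.* (i) We may take $K=0$. Let $v_\epsilon$ be the optimal value of the basic model. Then $v_\epsilon'=F_t=-\pi$ and $|v_\epsilon'|\le2\ell\Gamma$. By (2.5),

$$v_\epsilon''=F_{tt}-\mathcal E+2\tau^\top\dot\lambda\le2\ell\Gamma+2\Gamma\|\dot\lambda\|_1 .$$

Consequently,

$$\int_0^1|v_\epsilon''|\,dt=2\int_0^1(v_\epsilon'')_+\,dt-v_\epsilon'(1)+v_\epsilon'(0)\le8\ell\Gamma+4\Gamma\int_0^1\|\dot\lambda\|_1\,dt .$$

By Lemma 2.3 the expectation of the right side is $\lesssim\kappa$. On $\mathcal G$, Lemma 2.1(i) gives $\mathrm{Var}(v')\le\liminf_{\epsilon\downarrow0}\int_0^1|v_\epsilon''|\,dt$. Fatou's lemma proves (i).

(ii) Take $R=2M$ and $\Lambda=M$. For $x\in B$, each constraint function of (RP$_t$) is concave and nondecreasing in $t$. By (1.4), it increases by at most $6(R+1)t\le18Mt$ on $[0,t]$. Thus (i) applies on all of $[0,1]$ with $\Gamma=18M$.

(iii) Use the notation of the proof of Theorem 3.5. Let $0<k<m^2$, and work on $\mathcal H\cap\mathcal H_k$. Then $|P_1-P_0|\le1.3h$ at $t=kh$, so near this point

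$$x_1=\frac{P_1-P_0}{2h},\qquad v=c_1x_1+c_2\,\frac{P_0+P_1}2+c_3f(x_1).$$

The slope of the function $P_a$ with $a\equiv k$ drops by $2$ at $kh$. The $\beta$'s are independent and have densities. Hence, almost surely, the other function $P_{1-a}$ is affine near $kh$, and $f$ is affine near $x_1(kh)$. By (3.3), the slope of $v$ drops by at least $7/16-5/32=9/32$. Summing over $k$ proves (iii). □

## 5. Conclusions

For normalized robust linear programs of the form studied in [8], a random shift of the cost and the nominal right-hand sides controls the solution map along any prescribed segment of parameters. On the event that solutions and multipliers are bounded by $M$, the expected length and number of switches are polynomial in $n$, $M$, $1/\sigma$ and $1/\gamma$. The exponents of $1/\sigma$ are optimal among bounds that do not depend on the number of constraints.

We do not claim that the dependence on $n$, $M$ or $\gamma$ is optimal. The number of switches counts changes in the binding robust constraints, and not changes of the worst-case scenario within one constraint. Bounding the latter, and turning the estimates into a running time for an exact path-following method, are left open.
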